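\documentclass{article}
\usepackage[a4paper, total={6.2in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Wep}{W^{\mathrm{ep}}}
\newcommand{\orho}{\overline{\rho}^{o}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal Bias-Variance Bounds for Off-Policy Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fan and Ramadge (2021) bounded the evaluation error of a critic by the sum $y$ of a Bellman error term and a Wasserstein policy mismatch term, plus a sampling term of order $HR/\sqrt N$. Here $N$ is the number of episodes, $H$ the effective horizon and $R$ the range of the Q functions. We prove the bound $(\sqrt y+\sqrt{K\ell/N})^2$, where $\ell$ accounts for confidence and model size, and determine the optimal scale $K$. For their averaged behavior policy, $K$ grows from $R$ to order $HR$ with the spread of the policies in the buffer. When the mismatch is measured episode by episode, $K=R$: the horizon factor disappears, and the constants are best possible. We allow learned critics and adaptive data collection, under which the earlier inequality can fail, and we need neither coverage nor mixing.
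\end{abstract}

\section{Introduction}
An off-policy actor-critic algorithm fits its critic on a replay buffer filled by earlier versions of its actor \citep{fujimoto,haarnoja}. A critic that fits the buffer can still be inaccurate, for two reasons. The old policies differ from the current one, which causes bias, and the buffer is finite, which causes variance. The relative size of these effects determines how much old experience should be replayed.

\citet{fan} quantified both effects without importance ratios or coverage assumptions. Their variance term comes from Hoeffding-type inequalities applied to whole trajectories. With rewards in $[0,1]$, it falls below $\varepsilon$ after order $H^4/\varepsilon^2$ episodes. Their argument also treats the critic and the policies as fixed, although the algorithm computes them from the buffer.

We replace this bound by an optimal one. Theorem~\ref{thm:avg} keeps their averaged behavior policy and gives a fast rate whose scale depends on how far apart the policies in the buffer are. It implies their inequality when the critic and the policies are fixed. Theorem~\ref{thm:ep} compares the target with the policy of each episode. It brings the number of episodes down to order $H^2/\varepsilon^2$, or to order $H/\varepsilon$ if the Bellman error and the bias may be doubled. Theorem~\ref{thm:cov} reduces the bias by charging only for the distance to a policy that the data cover. Theorem~\ref{thm:lower} matches each of these variance terms up to a universal constant.

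The main idea is as follows. One trajectory can accumulate a Bellman error of order $HR$, and this range is what a direct use of Hoeffding's or Bernstein's inequality pays for. We only need to know that a critic with a large evaluation error is unlikely to show a \emph{small} accumulated Bellman error. The evaluation error itself, which never exceeds $R$, supplies a supermartingale that controls this lower tail at scale $R$.

\section{Preliminaries}
\subsection{Reinforcement learning}
Let $\langle\S,\A,T,r,\gamma\rangle$ be a Markov decision process (MDP) with a Borel state space, a Borel set of actions in a Euclidean space, transition kernel $T$, bounded reward $r$, discount $\gamma\in(0,1)$ and initial law $\rho_0$. Put $H=(1-\gamma)^{-1}$ and $z=(s,a)$. Policies are stationary Markov kernels with finite first moments. For a policy $\mu$, write
\[
f(s,\mu)=\E_{a\sim\mu(\cdot|s)}f(s,a),\qquad (Tv)(z)=\E_{s'\sim T(\cdot|z)}v(s'),\qquad P^\mu f=T\big(f(\cdot,\mu)\big).
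\]
The Q function $Q^\mu$ is the bounded fixed point of $\B^\mu Q=r+\gamma P^\mu Q$. The symbol $\E^\mu$ refers to a trajectory of $\mu$ started from $\rho_0$. The occupancy measure $d^\mu$ is defined by $H\E_{d^\mu}f=\E^\mu\sum_{t\ge0}\gamma^tf(z_t)$, and $\rho^\mu$ is its state marginal. Finally, $W_1(\mu,\nu)(s)$ is the 1-Wasserstein distance between $\mu(\cdot|s)$ and $\nu(\cdot|s)$.

\subsection{Off-policy actor-critic algorithm}
Let $\F^e$ contain everything that has happened before episode $e+1$ starts. In episode $e=1,\dots,N$, the algorithm uses an $\F^{e-1}$-measurable policy $\pi^e$ to draw a fresh trajectory $(z^e_t)_{t\ge0}$ from $\rho_0$. We call the data \emph{non-adaptive} if $\pi^1,\dots,\pi^N$ are fixed in advance. At the end the algorithm returns a critic $\hat Q$ and a target policy $\pi$, usually $\pi=\pi^N$. The update rules are arbitrary. Trajectories are infinite until Corollary~\ref{cor:finite}.

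\subsection{The averaged behavior policy}
Let $\overline d=N^{-1}\sum_ed^{\pi^e}$ and $\orho=N^{-1}\sum_e\rho^{\pi^e}$. The behavior policy of \citet{fan} is
\[
\pi^D(\cdot|s)=\sum_{e=1}^N\alpha_e(s)\pi^e(\cdot|s),\qquad \alpha_e=\frac1N\frac{d\rho^{\pi^e}}{d\orho},
\]
where we choose versions of the $\alpha_e$ that are nonnegative and sum to one everywhere. By construction, for bounded $f$,
\begin{equation}\label{eq:average}
\frac1N\sum_e\E_{\rho^{\pi^e}}f(s,\pi^e)=\E_{\orho}f(s,\pi^D),\qquad\text{and}\qquad \rho_0\le H\orho .
\end{equation}
Averaging preserves occupancy measures but not the law of a trajectory \citep{laroche}. We will see that this can cost a factor $H$ in the variance.

\section{Related work}
The closest result is Theorem 1 of \citet{fan}, recalled in Eq.~\eqref{eq:FR}. The three-term decomposition, the policy $\pi^D$ and the use of the Wasserstein distance come from that paper. We know of no later sharpening of it. Three other lines of work are relevant.

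{\bf Bellman error bounds.} Finite-sample analyses commonly use independent transitions and coverage \citep{xie}, or a mixing trajectory of one policy \citep{antos,fard}. \citet{duan} obtain fast rates for policy optimization under stability conditions. \citet{haussmann} analyze fitted Q-iteration with adaptive data and trade coverage against smoothness in the action. Theorem~\ref{thm:cov} makes a similar trade. Their adaptive analysis uses fresh batches and excludes general replay. \citet{jia} transfer second moments of trajectory sums between policies at the cost of an occupancy ratio times $H^3$. Lemma~\ref{lem:hit} is a statement of this kind for hitting times.

{\bf Horizon-free analysis.} \citet{ren} remove polynomial horizon factors for plug-in estimators in tabular MDPs and linear MDPs with anchor points, assuming coverage and bounded total reward. Our proof is closer to the classical fact that an increasing process with bounded potential has exponential moments \citep{khas,garsia}. We need a lower-tail form of it, in which only a subsolution is bounded. We also use the telescoping argument of \citet{kakade} and the Cauchy--Schwarz step from proofs of Cheeger's inequality \citep{lawler}.

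{\bf Experience replay.} \citet{wang} proposed emphasizing recent experience, and \citet{korniak} study experimentally when this helps. \citet{zheng} analyze the bias and variance that replay causes in importance-weighted policy gradients. Our subject is the error of the critic.

\section{Policy evaluation error of off-policy actor-critic algorithms}
We first recall the earlier bound, then give the upper bounds, and then show that they are optimal. The proofs are in the Appendix.

\subsection{Problem setup}
\paragraph{Notation.} The evaluation error, with the first action drawn from $\mu$, is
\[
\Err(\mu)=\E_{s\sim\rho_0,\,a\sim\mu(\cdot|s)}\big|\hat Q(s,a)-Q^\pi(s,a)\big|.
\]
\citet{fan} bound $\Err(\pi^D)$, while $\Err(\pi)$ controls the error in the estimated return of $\pi$. Let $\tilde Ef=(NH)^{-1}\sum_e\sum_t\gamma^tf(z^e_t)$ be the discounted average over the buffer. The Bellman error is $\epsilon=\tilde E|\hat Q-\B^\pi\hat Q|$. We use three measures of mismatch:
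\[
W^D=\tilde E\,W_1(\pi,\pi^D),\qquad \overline W^D=\E_{\orho}W_1(\pi,\pi^D),\qquad
\Wep=\frac1{NH}\sum_e\sum_t\gamma^tW_1(\pi,\pi^e)(s^e_t).
\]
Suppose that $\pi=\pi^N$, and that $\hat Q$ and $Q^\pi$ take values in $[0,Hr^{\max}]$ and are $L_\A$-Lipschitz in the action. With $R=Hr^{\max}$ and $\Lambda=2L_\A$, Theorem 1 of \citet{fan} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:FR}
\Err(\pi^D)\le H(\epsilon+\Lambda W^D)+\Big(\frac R{\sqrt2}+\sqrt2\,H(R+\Lambda\,\diam_\A)\Big)\sqrt{\frac{\log(2/\delta)}N}.
\end{equation}
The concentration step behind \eqref{eq:FR} needs the critic and the policies to be fixed in advance. This restriction is real.

\begin{proposition}\label{prop:fail}
For every $\gamma$ and $\delta$, inequality \eqref{eq:FR} can fail with probability tending to one as $N\to\infty$ in each of the following situations.
\begin{itemize}
\item[(a)] All policies are equal, and $\hat Q$ minimizes the Bellman error on the buffer.
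\item[(b)] $\hat Q$ and $\pi^N$ are fixed in advance, but the other policies are adaptive.
\end{itemize}
\end{proposition}

\paragraph{Assumptions.} By part (a), a learned critic must pay for its complexity. We let $(\hat Q,\pi)$ be selected, in any data-dependent way, from a fixed countable family $\C$ of candidates with a fixed probability mass function $p$. Put
\[
\ell=\log\frac1{p(\hat Q,\pi)\,\delta}.
\]
A fixed pair has $\ell=\log(1/\delta)$, and the uniform $p$ on $M$ candidates gives $\ell=\log(M/\delta)$. Networks stored in finite precision are covered. We assume that every candidate satisfies
\begin{itemize}
\item[(1)] $|\hat Q-Q^\pi|\le R$ everywhere, where $R>0$;
\item[(2)] $(\hat Q-Q^\pi)(s,\cdot)$ is $\Lambda$-Lipschitz for every $s$.
\end{itemize}
These follow from the hypotheses of \eqref{eq:FR}, with the same $R$ and $\Lambda$. They constrain only the difference $\hat Q-Q^\pi$, and the action space may be unbounded.

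\subsection{Policy evaluation error}
Let $\omega\in[0,\infty]$ be a constant such that, almost surely, any two of $\pi,\pi^1,\dots,\pi^N$ are within $W_1$ distance $\omega$ at every state. We call $\omega$ the \emph{spread}. The choice $\omega=\diam_\A$ is always allowed.

\begin{theorem}\label{thm:avg}
Assume (1) and (2), and let $K=R+H\min(\Lambda\omega,R)$.
\begin{itemize}
\item[(a)] For non-adaptive data, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\max\{\Err(\pi^D),\Err(\pi)\}\le\bigg(\sqrt{H(\epsilon+\Lambda W^D)}+\sqrt{\frac{K\ell}N}\,\bigg)^2.
\end{equation}
\item[(b)] For adaptive data, the same holds with $\overline W^D$ in place of $W^D$. In this bound one may take $K=R$, whatever the spread, if $\pi$ is a deterministic policy.
\end{itemize}
\end{theorem}

To compare with \eqref{eq:FR}, note that \eqref{eq:main} implies
\begin{equation}\label{eq:additive}
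\Err(\pi^D)\le H(\epsilon+\Lambda W^D)+2\sqrt{\Err(\pi^D)K\ell/N}\le H(\epsilon+\Lambda W^D)+2\sqrt{RK\ell/N}.
\end{equation}
Since $2\sqrt{RK}\le R/\sqrt2+\sqrt2K$ and $K\le H(R+\Lambda\,\diam_\A)$, this is at least as strong as \eqref{eq:FR} for a fixed critic and fixed policies, for all parameter values. Proposition~\ref{prop:fail}(b) shows that $W^D$ cannot be kept in part (b).

There is nevertheless an empirical mismatch that works for adaptive data, and it removes the horizon from $K$ for every target. Fix weights $w_e\ge0$ with sum one. Define $\epsilon_w$ and $\Wep_w$ by giving episode $e$ the weight $w_e$ instead of $1/N$.

\begin{theorem}\label{thm:ep}
Assume (1) and (2). For adaptive data, with probability at least $1-\delta$,
\[
\Err(\pi)\le\Big(\sqrt{H(\epsilon_w+\Lambda\Wep_w)}+\|w\|_2\sqrt{R\ell}\,\Big)^2 .
\]
In particular, uniform weights give $\Err(\pi)\le2H(\epsilon+\Lambda\Wep)+2R\ell/N$.
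\end{theorem}

Unlike $W^D$, the quantity $\Wep$ involves no unknown occupancy measure. One can return to $\Err(\pi^D)$ at the additive price $\Lambda\E_{\rho_0}W_1(\pi,\pi^D)$.

The bias in these bounds persists even when the buffer covers the target well. The next result lets any covered policy $\nu$ take the place of the behavior policy. Write $W(\nu)=\E_{\rho^\nu}W_1(\pi,\nu)$.

\begin{theorem}\label{thm:cov}
Assume (1) and (2). For adaptive data, each of the following holds with probability at least $1-\delta$, simultaneously for all $C\ge1$ and all policies $\nu^e$ or $\nu$.
\begin{itemize}
\item[(a)] If $d^{\nu^e}\le Cd^{\pi^e}$ for every $e$, then, with $K=6\sqrt H\,R$,
\[
\Err(\pi)\le\frac{H\Lambda}N\sum_eW(\nu^e)+4C\Big(H\epsilon+\frac{K\ell}N\Big).
\]
\item[(b)] If $d^\nu\le C\overline d$, then $\Err(\pi)\le H\Lambda W(\nu)+2C(H\epsilon+K\ell/N)$ with $K=HR$.
\end{itemize}
\end{theorem}

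If the target itself is covered, the bias vanishes. Part (b) is the usual change of measure, and we include it for comparison with part (a).

We now pass to trajectories of length $L$ and to later steps. To \emph{start at step $i$} means to delete the first $i$ steps of every episode. The occupancy measure of episode $e$ is then taken from its step-$i$ state law $\rho_i^e$, the policy $\pi^D$ is formed from these measures, and $\Err$ is taken under $\overline\rho_i=N^{-1}\sum_e\rho^e_i$. This is the setting of Corollary 1 of \citet{fan}.

\begin{corollary}\label{cor:finite}
Suppose that the buffer sums stop at step $L-1$. Theorems~\ref{thm:avg}--\ref{thm:cov} remain true after $\gamma^LK$ is added to $H\epsilon$ (in Theorem~\ref{thm:ep}, after $\gamma^LR$ is added to $H\epsilon_w$).

If we start at a fixed step $i<L$, Theorem~\ref{thm:avg}(a) holds after $\gamma^{L-i}K$ is added to $H\epsilon$. For adaptive data, $K$ as in Theorem~\ref{thm:avg}(b) and any fixed $\beta>0$, with probability at least $1-\delta$,
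\[
\Err(\pi^D)\le H\Lambda\overline W^D+(1+\beta)(H\epsilon+\gamma^{L-i}K)+(1+1/\beta)K\ell/N .
\]
\end{corollary}

\paragraph{Normalization.} Take $R=H$ and $\Lambda\,\diam_\A=O(H)$, as \citet{fan} do for unit rewards. Let $y=H(\epsilon+\Lambda W)$, where $W$ is the mismatch used by the bound in question. The table gives the order of $N/\ell$ that suffices for each guarantee.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\Err\le y+\varepsilon$ & $\Err\le2y+\varepsilon$\\ \hline
\citet{fan} & $H^4/\varepsilon^2$ & $H^4/\varepsilon^2$\\
Theorem~\ref{thm:avg}, any spread & $H^3/\varepsilon^2$ & $H^2/\varepsilon$\\
Theorem~\ref{thm:avg} with $\Lambda\omega=O(1)$, or part (b) with deterministic $\pi$ & $H^2/\varepsilon^2$ & $H/\varepsilon$\\
Theorem~\ref{thm:ep} & $H^2/\varepsilon^2$ & $H/\varepsilon$\\ \hline
\end{tabular}
\end{center}
Substituting Bernstein's inequality in the earlier proof would reach the second row. The last two rows need the supermartingale of Lemma~\ref{lem:laplace}.

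\paragraph{Squared errors.} The upper bounds also hold for the mean of $(\hat Q-Q^\pi)^2$, with $\epsilon$, $R$ and $\Lambda$ replaced by $H\tilde E(\hat Q-\B^\pi\hat Q)^2$, $R^2$ and $2R\Lambda$; see Appendix~\ref{app:upper}.

\subsection{Optimality}
\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $N\ge2$, $M\ge1$, $R>0$, $0<\delta<1/16$ and $\ell=\log(M/\delta)$. In each case below there are an MDP, non-adaptive data, a target $\pi=\pi^N$ and $M$ critics satisfying (1), such that with probability greater than $\delta$ one of the critics has
\[
\epsilon=0\qquad\text{and}\qquad\Err(\pi)\ge\frac1{1920}\min\Big(R,\frac{K\ell}N\Big).
\]
\begin{itemize}
\item[(i)] $K=R$. All policies are equal and deterministic, and (2) holds with $\Lambda=0$.
\item[(ii)] $K=R+H\min(\Lambda\omega,R)$, for any given $\Lambda,\omega\in(0,\infty)$. Here (2) holds, the spread is at most $\omega$, and $\pi^D=\pi$.
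\item[(iii)] $K=C\sqrt H\,R$, for any given $C\ge15$. Here $d^\pi\le Cd^{\pi^e}$ for all $e$.
\item[(iv)] $K=CHR$, for any given $C\ge2$. Here $d^\pi\le C\overline d$.
\end{itemize}
\end{theorem}

The four cases match Theorems~\ref{thm:ep} (uniform weights), \ref{thm:avg}, \ref{thm:cov}(a) and \ref{thm:cov}(b). In each case the Bellman error and the relevant mismatch are zero, so larger coefficients on them would not permit a smaller order of variance. At scale $K=R$, even the shape and the constants of the bound are optimal.

\begin{proposition}\label{prop:sharp}
(a) Let $0<y<x<(1+\sqrt y)^2$. There are $\gamma,N,\delta$ and an example with one policy and one critic in which $\Err(\pi)=xR\ell/N$ and $\Prob(H\epsilon<yR\ell/N)>\delta$.

(b) For every $\gamma,\Lambda$ and $0<\omega<\infty$ there is an example in which, for all $N$, we have $\epsilon=0$, $W^D=\overline W^D=\Wep=\omega$ and $\Err(\pi)=H\Lambda\omega$.
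\end{proposition}

In units of $R\ell/N$, the bound of Theorem~\ref{thm:ep} is the function $y\mapsto(1+\sqrt y)^2$. By (a), no nondecreasing function that is smaller at some $y>0$ is valid for all $\gamma,N,\delta$. By (b), the coefficient of the bias cannot be lowered.

\paragraph{Interpretation.} A buffer can match the target on average, with $\pi^D=\pi$, and still be $H$ times less informative about the critic's error than an on-policy buffer. This happens when all visits to an action fall in a few episodes. Dissimilar policies in the buffer therefore raise the variance even when their biases cancel.

\section{Practical sampling strategies}
Theorem~\ref{thm:ep} describes a replay rule by two numbers, its mean age and its effective sample size $\|w\|_2^{-2}$.

\begin{corollary}
Assume (1) and (2), let $p$ be uniform on a finite family, and let $\pi=\pi^N$. Suppose $W_1(\pi^e,\pi^{e+1})\le\eta$ at all states and for all $e$, where $\Lambda\eta>0$. With probability at least $1-\delta$,
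\[
\Err(\pi^N)\le2H\epsilon_w+2H\Lambda\eta\sum_ew_e(N-e)+2R\ell\|w\|_2^2 .
\]
If $n=\lceil\sqrt{2R\ell/(H\Lambda\eta)}\,\rceil\le N$, uniform weights on the last $n$ episodes give
\[
\Err(\pi^N)\le2H\epsilon_w+\sqrt{8H\Lambda\eta R\ell}.
\]
\end{corollary}
\begin{proof}
Use $W_1(\pi^N,\pi^e)\le\eta(N-e)$ in Theorem~\ref{thm:ep}. For the window, the last two terms are $H\Lambda\eta(n-1)$ and $2R\ell/n$, and each is at most $\sqrt{2H\Lambda\eta R\ell}$.
\end{proof}

The same calculation with \eqref{eq:FR} balances $\eta n$ against $n^{-1/2}$. It suggests a window of order $\eta^{-2/3}$ and an excess error of order $\eta^{1/3}$, whereas we obtain $\eta^{-1/2}$ and $\eta^{1/2}$. The exponents $1/3$ and $1/2$ are familiar from agnostic and realizable learning under drift \citep{long}.

\section{Conclusion}
The variance term in the decomposition of Fan and Ramadge has a fast rate, and its optimal scale is $R+H\min(\Lambda\omega,R)$. Measuring the mismatch episode by episode lowers the scale to $R$, with sharp constants, for learned critics and adaptive data. Two limitations remain. As in the earlier work, $\epsilon$ uses the exact Bellman operator, and estimating it under random transitions is a separate problem. Also, our lower bounds concern guarantees for an arbitrarily selected critic; they are not minimax bounds over all estimators.

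\appendix
\section{Appendix}
\subsection{Lower tails of accumulated costs}
Throughout, $1\le L\le\infty$ and $\gamma^\infty=0$. We write $x_\pm=\max(\pm x,0)$.

\begin{lemma}\label{lem:laplace}
Let $\mu$ be a policy and $K>0$. Let $v,b$ be functions on $\S$ and $q,c$ functions on $\S\times\A$. Suppose that $v,q$ are bounded and at most $K$, that $b,c\ge0$, and that
\[
v\le b+q(\cdot,\mu),\qquad q\le c+\gamma Tv .
\]
For a trajectory of $\mu$ with any initial law, put $Y=\sum_{t<L}\gamma^t\big(b(s_t)+c(z_t)\big)+\gamma^LK$. Then, for both $m=\E v(s_0)$ and $m=\E q(z_0)$,
\begin{equation}\label{eq:laplace}
\E e^{-\lambda Y}\le\exp\Big(-\frac{\lambda m}{1+\lambda K}\Big)\qquad\text{for all }\lambda\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta=\lambda/(1+\lambda K)$. For $x\le K$ we have $1-\theta x\ge1/(1+\lambda K)$, so $\theta\le\lambda(1-\theta x)$. Hence, for $y\ge0$,
\begin{equation}\label{eq:step}
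1-\theta(x-y)\le(1-\theta x)(1+\lambda y)\le(1-\theta x)e^{\lambda y}.
\end{equation}
Let $(\mathcal G_k)_{k\ge0}$ reveal $s_0,a_0,s_1,a_1,\dots$ one at a time, and put
\[
X_{2t}=\gamma^tv(s_t),\quad X_{2t+1}=\gamma^tq(z_t),\quad y_{2t}=\gamma^tb(s_t),\quad y_{2t+1}=\gamma^tc(z_t).
\]
Then $X_k\le K$ and $\E[X_{k+1}|\mathcal G_k]\ge X_k-y_k$. By \eqref{eq:step},
\[
Z_k=(1-\theta X_k)\exp\Big(-\lambda\sum_{j<k}y_j\Big)
\]
is a supermartingale. For finite $L$, \eqref{eq:step} with $x=y=\gamma^LK$ gives $e^{-\lambda\gamma^LK}\le1-\theta\gamma^LK\le1-\theta X_{2L}$. Thus $\E e^{-\lambda Y}\le\E Z_{2L}\le1-\theta\E X_0$. Discarding $y_0\ge0$ and starting at $k=1$ gives the bound $1-\theta\E X_1$ in the same way. Now use $1-\theta m\le e^{-\theta m}$. The case $L=\infty$ follows by bounded convergence.
\end{proof}

\begin{lemma}\label{lem:episodes}
Let $Y_e\ge0$ be $\F^e$-measurable and let $m_e$ be bounded and $\F^{e-1}$-measurable. Suppose $(Y_e,m_e)$ satisfies \eqref{eq:laplace} conditionally on $\F^{e-1}$. Let $\overline Y$ and $\overline m$ be the averages over $e$, and fix constants $\ell,\beta>0$ and $m\ge0$. Each of the following holds with probability at least $1-e^{-\ell}$.
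\begin{itemize}
\item[(a)] $\overline m\le(1+\beta)\overline Y+(1+1/\beta)K\ell/N$.
\item[(b)] Every $B\ge0$ with $m\le\overline m+B$ satisfies $\sqrt m\le\sqrt{\overline Y+B}+\sqrt{K\ell/N}$.
\item[(c)] $\sqrt m\le\sqrt{\sum_ew_eY_e}+\|w\|_2\sqrt{K\ell}$, provided that $m_e=m$ for all $e$.
\end{itemize}
\end{lemma}
\begin{proof}
For constants $\lambda_e\ge0$, iterated conditioning and Markov's inequality give, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:markov}
\sum_e\frac{\lambda_em_e}{1+\lambda_eK}\le\sum_e\lambda_eY_e+\ell .
\end{equation}
The choice $\lambda_e=\beta/K$ proves (a).

For (b), let $\sigma=\sqrt{K\ell/N}$. We may assume $\sqrt m>\sigma$. Apply (a) with the constant $\beta=\sigma/(\sqrt m-\sigma)$. Since $B\ge0$,
\[
m\le\frac{\sqrt m}{\sqrt m-\sigma}(\overline Y+B)+\sigma\sqrt m,
\]
which rearranges to $(\sqrt m-\sigma)^2\le\overline Y+B$.

For (c), take $\lambda_e=\lambda w_e$ with $\lambda=\beta/(K\|w\|_2^2)$. By Jensen's inequality, $\sum_ew_e/(1+\lambda Kw_e)\ge1/(1+\beta)$. So \eqref{eq:markov} gives $m\le(1+\beta)\sum_ew_eY_e+(1+1/\beta)K\ell\|w\|_2^2$. Choose $\beta$ as in (b), with $\sigma=\|w\|_2\sqrt{K\ell}$.
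\end{proof}

\subsection{Policy evaluation error}\label{app:upper}
We fix a candidate $(\hat Q,\pi)\in\C$ and construct an event of probability at least $1-e^{-\ell}=1-p(\hat Q,\pi)\delta$ on which the claimed bound holds if this candidate is selected. A union bound over $\C$ then completes each proof. For a fixed candidate, $\ell$ and $\Err(\pi)$ are constants. Put
\[
u=|\hat Q-Q^\pi|,\qquad c=|\hat Q-\B^\pi\hat Q|,\qquad g_\mu(s)=u(s,\pi)-u(s,\mu).
\]
We have the identity $\hat Q-Q^\pi=(\hat Q-\B^\pi\hat Q)+\gamma P^\pi(\hat Q-Q^\pi)$. Together with (1) and (2), it gives
\begin{equation}\label{eq:basic}
0\le u\le R,\qquad u\le c+\gamma P^\pi u,\qquad |u(s,\mu)-u(s,\nu)|\le\Lambda W_1(\mu,\nu)(s).
\end{equation}
The proofs use nothing else about $u$ and $c$. By convexity of the square, \eqref{eq:basic} also holds for $u=(\hat Q-Q^\pi)^2$ and $c=H(\hat Q-\B^\pi\hat Q)^2$, with constants $R^2$ and $2R\Lambda$. This justifies the remark on squared errors.

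The next lemma splits the mismatch into a part $b$ that is paid along the trajectory and a signed part $f$ that is paid in expectation.

\begin{lemma}\label{lem:split}
Let $\mu$ be a policy and $\kappa\ge0$. Let $b\ge0$ and a bounded $f\ge-\kappa$ be functions on $\S$ with $g_\mu\le b+f$. Let $K=R+H\kappa$, and define $Y$ as in Lemma~\ref{lem:laplace} for a trajectory started from $\rho_0$. Then \eqref{eq:laplace} holds for both
\[
m=\Err(\pi)-H\E_{\rho^\mu}f\qquad\text{and}\qquad m=\Err(\pi)-H\E_{\rho^\mu}f-\E_{\rho_0}(g_\mu-f).
\]
\end{lemma}
\begin{proof}
Let $G(s)$ be the expectation of $\sum_{t\ge0}\gamma^tf(s_t)$ under $\mu$ started at $s$. Then $G\ge-H\kappa$ and $G=f+\gamma(TG)(\cdot,\mu)$. Put $v=u(\cdot,\pi)-G$ and $q=u-\gamma TG$. Both are bounded and at most $K$, and
\[
v-q(\cdot,\mu)=g_\mu-f\le b,\qquad q-\gamma Tv=u-\gamma P^\pi u\le c .
\]
The two values of $m$ are $\E v(s_0)$ and $\E q(z_0)$, so Lemma~\ref{lem:laplace} applies.
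\end{proof}

Below we apply Lemma~\ref{lem:split} to $\mu=\pi^e$, conditionally on $\F^{e-1}$, with $L=\infty$. Write $g_e=g_{\pi^e}$ and $g_D=g_{\pi^D}$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\kappa=\min(\Lambda\omega,R)$.

(a) Here $\pi^D$ is not random. Take $b=\Lambda W_1(\pi,\pi^D)$ and
\[
f_e=g_e-g_D=u(\cdot,\pi^D)-u(\cdot,\pi^e).
\]
At each state $\pi^D$ is a convex combination of $\pi^1,\dots,\pi^N$, so \eqref{eq:basic} gives $|f_e|\le\kappa$. It also gives $g_D\le b$, so Lemma~\ref{lem:split} applies, and $\overline Y=H(\epsilon+\Lambda W^D)$. By \eqref{eq:average}, $\sum_e\E_{\rho^{\pi^e}}f_e=0$. The two choices of $m_e$ therefore have the nonrandom averages $\Err(\pi)$ and $\Err(\pi)-\E_{\rho_0}g_D=\Err(\pi^D)$. Use the choice with the larger average in Lemma~\ref{lem:episodes}(b), with $m=\overline m$ and $B=0$.

(b) Take $b=0$ and $f_e=\max(g_e,-\kappa)$, which is $\F^{e-1}$-measurable. Use $m_e=\Err(\pi)-H\E_{\rho^{\pi^e}}f_e$. Now $\overline Y=H\epsilon$. Work on the event of Lemma~\ref{lem:episodes}(b) for the constant $m=\Err(\pi)$. If the candidate is selected, then $|g_e|\le\kappa$, so $f_e=g_e$. Put $B_\pm=H\E_{\orho}(g_D)_\pm$. By \eqref{eq:average} and \eqref{eq:basic},
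\begin{equation}\label{eq:three}
\Err(\pi)\le\overline m+B_+,\qquad \Err(\pi^D)\le\Err(\pi)+B_-,\qquad B_++B_-\le H\Lambda\overline W^D .
\end{equation}
Both errors are therefore at most
\[
\Big(\sqrt{H\epsilon+B_+}+\sqrt{K\ell/N}\Big)^2+B_-\le\Big(\sqrt{H\epsilon+B_++B_-}+\sqrt{K\ell/N}\Big)^2,
\]
which proves the claim.

If $\pi$ is a deterministic policy, take instead $\kappa=0$, $f_e=(g_e)_+$ and $B_\pm=\frac HN\sum_e\E_{\rho^{\pi^e}}(g_e)_\pm$. The first relation in \eqref{eq:three} is then an equality. The second holds because $(g_D)_-\le\sum_e\alpha_e(g_e)_-$. For the third, $W_1(\pi,\mu)(s)=\E_{a\sim\mu(\cdot|s)}\|a-\pi(s)\|$, so \eqref{eq:average} gives $N^{-1}\sum_e\E_{\rho^{\pi^e}}W_1(\pi,\pi^e)=\overline W^D$. The same conclusion follows with $K=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ep}]
Take $b=\Lambda W_1(\pi,\pi^e)$, $f=0$ and $\kappa=0$. Then $K=R$, $m_e=\Err(\pi)$ for all $e$, and $\sum_ew_eY_e=H(\epsilon_w+\Lambda\Wep_w)$. Apply Lemma~\ref{lem:episodes}(c).
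\end{proof}

\subsection{Reducing the bias through coverage}
\begin{lemma}\label{lem:hit}
Let $\mu,\nu$ be policies with $d^\nu\le Cd^\mu$. Let $\tau$ be the first time that $z_t$ lies in a measurable set $U$. Then $\E^\nu\gamma^\tau\le6C\sqrt H\,\E^\mu\gamma^\tau$.
\end{lemma}
\begin{proof}
Let $h(z)$ be the expectation of $\gamma^\tau$ under $\mu$ started at $z_0=z$. Put $\bar h=h(\cdot,\mu)$ and $h_0=\E^\mu\gamma^\tau$. Then $0\le h\le1$, with $h=1$ on $U$ and $h=\gamma P^\mu h$ off $U$. Let $\chi$ be an independent time with $\Prob(\chi\ge t)=\gamma^t$, and define
\[
X_{2t}=\bar h(s_t)\mathbf 1\{\chi\ge t\},\qquad X_{2t+1}=h(z_t)\mathbf 1\{\chi\ge t\},\qquad D=\sum_{k\ge0}(X_k^2-X_{k+1}^2)_+ .
\]
If $\tau\le\chi$, the sequence $X_k$ takes the value 1 and later the value 0, so $D\ge1$. Under either policy, the mean of $D$ is $H$ times the integral, against its occupancy measure, of the same nonnegative function
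\[
z=(s,a)\mapsto\big(\bar h(s)^2-h(z)^2\big)_++\gamma\E_{s'\sim T(\cdot|z)}\big(h(z)^2-\bar h(s')^2\big)_++(1-\gamma)h(z)^2 .
\]
Also $(X_k^2-X_{k+1}^2)_+\le2X_k|X_{k+1}-X_k|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E^\nu\gamma^\tau\le\E^\nu D\le C\,\E^\mu D\le2C\Big(\E^\mu\sum_kX_k^2\Big)^{1/2}\Big(\E^\mu\sum_k(X_{k+1}-X_k)^2\Big)^{1/2}.
\end{equation}
Under $\mu$, the sequence $X_k$ is a supermartingale in $[0,1]$. Expanding the square gives
\[
\E^\mu(X_{k+1}-X_k)^2\le\E^\mu(1-X_{k+1})^2-\E^\mu(1-X_k)^2 .
\]
Hence $\E^\mu\sum_k(X_{k+1}-X_k)^2\le1-\E^\mu(1-X_0)^2\le2h_0$.

By Jensen's inequality, $\E^\mu\sum_kX_k^2\le2\E^\mu\sum_t\gamma^th(z_t)^2$. Off $U$ we have $h^2\le\gamma^2P^\mu(h^2)$, and so $h^2/H\le\gamma P^\mu(h^2)-h^2$. Telescoping up to time $\tau$ gives
\[
\frac1H\E^\mu\sum_{t<\tau}\gamma^th(z_t)^2\le\E^\mu\gamma^\tau-\E^\mu h(z_0)^2\le h_0 .
\]
Moreover $\E^\mu\sum_{t\ge\tau}\gamma^th(z_t)^2\le Hh_0$. Thus $\E^\mu\sum_kX_k^2\le4Hh_0$, and the right side of \eqref{eq:cs} is at most $4\sqrt2\,C\sqrt H\,h_0$.
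\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\xi=u-\gamma P^\pi u$, so that $\xi\le\min(c,R)$. Under any policy $\nu$,
\[
\sum_{t\le n}\gamma^tg_\nu(s_t)+\sum_{t<n}\gamma^t\xi(z_t)+\gamma^nu(z_n),\qquad n\ge0,
\]
is a bounded martingale with mean $\Err(\pi)$. Hence, for every stopping time $\tau\le\infty$,
\begin{equation}\label{eq:stop}
\Err(\pi)\le H\Lambda W(\nu)+\E^\nu\sum_{t<\tau}\gamma^t\min(c(z_t),R)+R\,\E^\nu\gamma^\tau .
\end{equation}

(a) Let $q_e$ be the bounded solution of $q_e=\min(K,\,c+\gamma P^{\pi^e}q_e)$. It exists by contraction and takes values in $[0,K]$. Lemma~\ref{lem:laplace} applies with $v=q_e(\cdot,\pi^e)$, $b=0$ and $m_e=\E^{\pi^e}q_e(z_0)$. By Lemma~\ref{lem:episodes}(a) with $\beta=1$,
\begin{equation}\label{eq:mbar}
\overline m\le2(H\epsilon+K\ell/N)
\end{equation}
on an event that does not depend on $C$ or on the $\nu^e$.

Put $c_e=q_e-\gamma P^{\pi^e}q_e$, and let $\tau_e$ be the hitting time of $\{q_e=K\}$. Then $c_e\ge0$ everywhere, $c_e=c$ on $\{q_e<K\}$, and $m_e=H\E_{d^{\pi^e}}c_e$. Since $\gamma^tq_e(z_t)$ is a nonnegative supermartingale under $\pi^e$, we also have $K\E^{\pi^e}\gamma^{\tau_e}\le m_e$. Now \eqref{eq:stop} and Lemma~\ref{lem:hit} give
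\[
\Err(\pi)-H\Lambda W(\nu^e)\le H\E_{d^{\nu^e}}c_e+R\,\E^{\nu^e}\gamma^{\tau_e}\le Cm_e+\frac{6C\sqrt HR}Km_e=2Cm_e .
\]
Average over $e$ and use \eqref{eq:mbar}.

(b) Let $q_e\le HR$ be the Q function of $\pi^e$ for the reward $\min(c,R)$. As before, \eqref{eq:mbar} holds, now with $K=HR$ and $\overline m=H\E_{\overline d}\min(c,R)$. Taking $\tau=\infty$ in \eqref{eq:stop} gives $\Err(\pi)\le H\Lambda W(\nu)+C\overline m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Lemmas~\ref{lem:laplace} and \ref{lem:split} allow finite $L$. This truncates each $Y_e$ and adds $\gamma^LK$ to it, and it leaves $m_e$ unchanged. The first claim follows.

To start at step $i$, apply Lemma~\ref{lem:split} to episode $e$ with length $L-i$ and the $\F^{e-1}$-measurable initial law $\rho^e_i$ in place of $\rho_0$. Averaging over $e$ turns these laws into $\overline\rho_i$, and \eqref{eq:average} holds with $\overline\rho_i$ in place of $\rho_0$. The proof of Theorem~\ref{thm:avg}(a) is then unchanged. For adaptive data $\Err(\pi)$ may be random, but \eqref{eq:three} still holds and gives $\Err(\pi^D)\le\overline m+H\Lambda\overline W^D$. Apply Lemma~\ref{lem:episodes}(a).
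\end{proof}

\subsection{Lower bounds}
All examples have zero reward, so $Q^\pi=0$. The state $\bot$ is absorbing. All critics vanish there and all policies agree there. We mostly use countably many states and two actions. To obtain continuous spaces and transition densities, replace each state by a unit interval with the uniform law, and interpolate the transitions and the critics linearly between the two actions.

The following lemma turns a critic whose Bellman error is rarely visited into a family of critics, one of which is never caught.

\begin{lemma}\label{lem:lift}
Let $M,\delta,\ell$ be as in Theorem~\ref{thm:lower}. Consider a zero-reward MDP with non-adaptive data and a critic $Q_0$ with values in $[0,R]$ and $\E_{\rho_0}Q_0(s,\pi)\ge R/4$. Let $J$ count the episodes that visit $\{Q_0\ne\B^\pi Q_0\}$, and suppose $\E J\le\phi N+2$ with $\phi>0$. After an independent label is added to the state, there are $M$ critics such that, with probability greater than $\delta$, one of them has $\epsilon=0$ and
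\[
\Err(\pi)\ge\frac R{64}\min\Big(1,\frac\ell{\phi N}\Big).
\]
The construction preserves the range and Lipschitz bounds of $Q_0$, the spread, $\pi^D$ and all occupancy ratios.
\end{lemma}
\begin{proof}
Put $n=2\phi N+4$ and $\alpha=\min(1/2,\ell/(4n))$. The label is a vector $(x_1,\dots,x_M)$ of independent Bernoulli$(\alpha)$ bits. It is drawn at the start of each episode, stays constant, and is ignored by the policies and the original dynamics. Let $Q_j=x_jQ_0$. Its Bellman error is $x_j$ times that of $Q_0$, and its evaluation error is at least $\alpha R/4$. Since $\ell>2$ and $4n\le\max(16\phi N,32)$, we have $\alpha\ge\frac1{16}\min(1,\ell/(\phi N))$.

By Markov's inequality, $J\le n$ with probability at least $1/2$. Condition on unlabeled trajectories with $J\le n$. The $M$ events ``$Q_j$ has $\epsilon=0$'' are then independent, and each has probability
\[
(1-\alpha)^J\ge e^{-2\alpha n}\ge e^{-\ell/2}=\sqrt{\delta/M}.
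\]
So at least one occurs with probability at least $\frac12(1-e^{-\sqrt{M\delta}})\ge\sqrt\delta/4>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to meet the hypotheses of Lemma~\ref{lem:lift} with $\phi\le30R/K$. Every episode starts at a state $o$.

(i) Let $o$ lead directly to $\bot$, and let $Q_0(o,\cdot)=R$. Take $\phi=1$.

(ii) Put $\kappa=\min(\Lambda\omega,R)$. If $H\kappa\le R$, then $K\le2R$ and (i) applies. Otherwise let $n=R/\kappa\in[1,H)$. The actions are $0$ and $\omega$. At $o$, action $\omega$ stays at $o$. Action $0$ stays with probability $(1-1/n)/\gamma<1$ and otherwise moves to $\bot$. The expected discounted time spent at $o$ is $H$ for the policy that always plays $\omega$ there, and $n$ for the policy that always plays $0$.

Let $J_0=\lceil(N-1)n/H\rceil$ of the first $N-1$ episodes play $\omega$ at $o$, and let the others play $0$. The averaged behavior policy of these episodes plays $\omega$ at $o$ with probability
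\[
\sigma=\frac{J_0H}{J_0H+(N-1-J_0)n}\ge\frac12 .
\]
Let $\pi=\pi^N$ be this policy. Then $\pi^D=\pi$. Define
\[
Q_0(o,0)=(n-1)\sigma\kappa,\qquad Q_0(o,\omega)=(n-1)\sigma\kappa+\kappa\le R .
\]
This critic is $\Lambda$-Lipschitz, and $Q_0(o,\pi)=n\sigma\kappa\ge R/2$. Since $Q_0(o,0)=(1-1/n)Q_0(o,\pi)$, its Bellman error vanishes except at $(o,\omega)$. Hence $J\le J_0+1\le Nn/H+2$. Take $\phi=n/H=R/(H\kappa)\le2R/K$.

(iii) The actions are $\pm1$, and the states are $o$, $\bot$ and $(j,\pm)$ for levels $j\ge1$. At $o$, action $+$ leads to $(1,+)$ and action $-$ leads to $\bot$. At level $j$, action $a$ leads to $(j+a,a)$, where level 0 means $\bot$. Put $k=\lfloor\sqrt H\rfloor$.

The first $N-1$ episodes use the policy $\mu$ that plays $+$ at $o$ with probability $15/C$ and is uniform elsewhere. The target $\pi=\pi^N$ plays $+$ at $o$ and at $(j,+)$ for $j<k$, is uniform at $\bot$, and plays $-$ elsewhere. Its path is
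\[
o,\ (1,+),\dots,(k,+),\ (k-1,-),\dots,(1,-),\ \bot .
\]
Let $\zeta\in(0,1)$ solve $\zeta+1/\zeta=2/\gamma$. Then $\frac12(\log\zeta)^2\le\cosh(\log\zeta)-1=1/\gamma-1\le2/H$, so $\zeta^k\ge e^{-2}$. For $\mu$ started at $(1,+)$, the expected discounted numbers of visits to $(j,+)$, $(j,-)$ and $\bot$ are $\zeta^{j-1}$, $\zeta^{j+1}$ and $H\zeta$. Indeed, these numbers are summable, and they solve the flow equations because $\frac\gamma2(\zeta^{j-1}+\zeta^{j+1})=\zeta^j$. From the same start, $\pi$ visits each nonterminal pair on its path once, and $\mu$ gives that pair weight at least $\zeta^k/2>1/15$. At $\bot$ the ratio is at most $1/\zeta<15$. Including the first step, we get $d^\pi\le Cd^\mu$.

Let $Q_0$ be the Q function of $\pi$ for the fictitious reward $R\,\mathbf 1\{s=(k,+)\}$. From any initial pair, $\pi$ visits $(k,+)$ at most once, so $0\le Q_0\le R$. Also $Q_0(o,\pi)=\gamma^kR\ge\gamma^HR\ge R/4$. The Bellman error of $Q_0$ vanishes except at the state $(k,+)$. By the gambler's ruin formula, $\mu$ reaches this state with probability $15/(Ck)\le30/(C\sqrt H)$. Take $\phi=30R/K$.

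(iv) Use the MDP of (ii) with $n=1$ and $\omega=1$, so that action $0$ leads to $\bot$ at once. Let $J_0=\lceil N/(CH)\rceil$ episodes play $1$ at $o$. Since $CH\ge4$ and $N\ge2$, we have $J_0\le N/2$. Let $\pi=\pi^N$ be uniform at $o$, and let the remaining episodes play $0$.

Under $\pi$, each pair $(o,a)$ has expected discounted count at most $1$, and $\bot$ has count at most $\gamma H$. So on $(o,0)$ and on $\bot$, at least half of the episodes have $d^{\pi^e}\ge d^\pi$. On $(o,1)$ we have $H\overline d\ge J_0H/N\ge1/C$. Hence $d^\pi\le C\overline d$. Let $Q_0=R$ at $(o,1)$ and $Q_0=0$ elsewhere. Then $Q_0(o,\pi)=R/2$, the Bellman error vanishes except at $(o,1)$, and $J\le J_0+1$. Take $\phi=1/(CH)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $Z_t$ be the sum of a Poisson$(t)$ number of independent standard exponential variables. Then $\log\E e^{-\lambda Z_x}=-x\lambda/(1+\lambda)$, so the rate function of $Z_x$ is $I(y')=(\sqrt x-\sqrt{y'})^2$ for $0<y'<x$. Cram\'er's theorem \citep[Theorem 2.2.3]{dembo} states that the mean of $n$ independent copies lies in an open set $G$ with probability at least $\exp(-n\inf_GI-o(n))$. Since $I(y)<1$, we can fix an integer $\ell$ with $\Prob(Z_{x\ell}<y\ell)>e^{-\ell}$. Put $\delta=e^{-\ell}$.

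For large $N$ let $\gamma=1-N^{-2}$. An episode starts at $o$ with probability $x\ell/N$ and otherwise at $\bot$. At each step it moves from $o$ to $\bot$ with probability $1/N$. Let $\hat Q(o,\cdot)=R$, so that $\Err(\pi)=xR\ell/N$. The Bellman error at $o$ is $R(1-\gamma(1-1/N))\le R(N^{-1}+N^{-2})$. If $V$ is the total number of visits to $o$ in the buffer, then $NH\epsilon/R\le(1+1/N)V/N$. Here $V$ is the sum of a Binomial$(N,x\ell/N)$ number of independent geometric variables with mean $N$. So $V/N$ converges in law to $Z_{x\ell}$, and $\Prob(NH\epsilon/R<y\ell)>\delta$ for large $N$.

(b) Take one state and the actions $0$ and $\omega$. Every episode plays $0$ and the target plays $\omega$. Let $\hat Q(\omega)=H\Lambda\omega$ and $\hat Q(0)=\gamma H\Lambda\omega$. This critic is $\Lambda$-Lipschitz and has no Bellman error at action $0$.
\end{proof}

\subsection{Dependence on the buffer}
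\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Both examples have zero reward, and we take $r^{\max}=1$.

(a) Let $\rho_0$ be uniform on $[0,1]$, and let every later state be uniform on $[2,3]$. Let $\hat Q=H$ on $[0,1]\setminus\{s_0^1,\dots,s_0^N\}$ and $\hat Q=0$ elsewhere, for all actions. Then $\epsilon=W^D=0$ and $\Err(\pi^D)=H$, while the right side of \eqref{eq:FR} tends to zero.

(b) Let every state be drawn uniformly from $\{1,\dots,N^3\}$, independently of the past. The actions are $0$ and $1$, and $\pi$ is uniform. Let $\hat Q(s,a)=a+\gamma H/2$. Then $0\le\hat Q\le H$, $L_\A=1$ and $(\hat Q-\B^\pi\hat Q)(s,a)=a$.

Put $\alpha=\gamma/4$ and $n=\lfloor\alpha N\rfloor$. Episodes $1,\dots,n$ play $0$. Let $U$ be the set of states seen in the first $N$ steps of episodes $1,\dots,N-n-1$. Episodes $N-n,\dots,N-1$ play $1$ on $U$ and follow $\pi$ elsewhere. All other episodes, including the last, follow $\pi$.

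All state occupancies are uniform. So $\pi^D(1|s)=1/2$ on $U$, and $\pi^D(1|s)=1/2-n/(2N)$ off $U$. The set $U$ has $\rho_0$-measure at most $1/N$. Therefore
\[
\Err(\pi^D)\to\frac{\gamma H+1-\alpha}2=\frac{H-\alpha}2,\qquad W^D\le\frac n{2N}\Big(\frac{n+1}N+\gamma^N\Big)\to\frac{\alpha^2}2 .
\]
The quantity $\epsilon$ is the average over episodes of the discounted frequency of action 1. By the Azuma--Hoeffding inequality, it tends to $(1-\alpha)/2$ in probability. With $\Lambda=2L_\A=2$, the right side of \eqref{eq:FR} is thus at most $H(1-\alpha)/2+H\alpha^2+o(1)$ in probability. The limit of the left side exceeds this constant by $H\alpha(\gamma/2-\alpha)=H\gamma^2/16>0$.
\end{proof}

\end{document}
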